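# Exact uniqueness tests and recovery for tensor decompositions with bounded overlap in the loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PARALIND decomposition is a sum of rank-1 arrays whose vectors obey prescribed linear dependencies. In the special case CONFAC, the dependencies are repetitions. We consider real or complex CONFAC decompositions with component matrices of full column rank, in which each vector occurs in at most $D$ terms and no two terms share two vectors. For fixed $D$, we give a randomized algorithm that decides whether each component matrix is unique, finds its finest form of partial uniqueness, and describes all alternative decompositions. It also computes the decomposition from exact data. The algorithm uses polynomially many arithmetic operations, comparisons, and root extractions; we do not bound its bit complexity. It extends to PARALIND decompositions with a sparse core that satisfies a relaxed form of a known rank condition. Without that condition, deciding uniqueness is at least as hard as graph isomorphism.

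**Key words.** PARALIND, CONFAC, uniqueness, partial uniqueness, tensor isomorphism, bounded degree

**AMS subject classifications.** 15A69, 68W30, 20G20

## 1. Introduction

The Candecomp/Parafac (CP) decomposition writes a three-way array as a sum of outer products $\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$, $r=1,\dots,R$. In the PARALIND decomposition of Bro et al. [5], these vectors are the columns of $\mathbf A\boldsymbol\Psi$, $\mathbf B\boldsymbol\Phi$, and $\mathbf C\boldsymbol\Omega$. The component matrices $\mathbf A,\mathbf B,\mathbf C$ are unknown and have $R_1,R_2,R_3$ columns. The constraint matrices $\boldsymbol\Psi,\boldsymbol\Phi,\boldsymbol\Omega$ are given. Equivalently,

$$
\underline{\mathbf X}=\sum_{i,j,k}g_{ijk}\,(\mathbf a_i\circ\mathbf b_j\circ\mathbf c_k),
\qquad
\underline{\mathbf G}=\sum_{r=1}^R\boldsymbol\psi_r\circ\boldsymbol\phi_r\circ\boldsymbol\omega_r, \tag{1.1}
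$$

which is a Tucker3 decomposition with known core $\underline{\mathbf G}$. When all columns of the constraint matrices are coordinate vectors, the decomposition is called CONFAC [1].

Throughout, the field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, the component matrices have full column rank, and the constraint matrices have full row rank. We write $n=R_1+R_2+R_3$.

A user of (1.1) needs to know which parts of $\mathbf A,\mathbf B,\mathbf C$ are determined by the data. Stegeman and de Almeida [20] gave sufficient conditions for uniqueness and partial uniqueness in terms of the ranks of linear combinations of core slices. Stegeman and Lam [21] sharpened these by matching the rank of each slice separately. Guo et al. [12] obtained conditions in the style of Kruskal [17], and Kiers, Ten Berge, and Rocci [16] studied sparse $3\times3\times3$ cores.

When a sufficient condition fails, the question remains open. Example 2 of [21], which has only four terms, already needs a separate argument. In section 4 we show that no condition on the ranks of slice combinations in one mode can be both necessary and sufficient.

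In this paper, we settle the question for all CONFAC patterns in which each vector is used a bounded number of times and no two terms share two vectors. The test uses polynomially many algebraic operations. The same method computes the decomposition from exact data, whether or not it is unique. Earlier algebraic methods for CP work under uniqueness or genericity assumptions; see De Lathauwer [7], Johnston, Lovitz, and Vijayaraghavan [15], and Sivan [19]. Here we assume neither.

Both tasks are instances of tensor isomorphism, that is, equivalence of arrays under a change of basis in each mode [11]. Over a field with $q$ elements, a recent preprint solves this problem in time $q^{O(n)}$ [22]. Over $\mathbb R$ and $\mathbb C$, Chizewer et al. [6] give polynomial algorithms for random arrays under orthogonal or unitary changes of basis, and survey the general case. He and Qiao [13] showed that, for certain arrays built from graphs, linear equivalence coincides with graph isomorphism.

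Our result is an analogue for arrays of the theorem of Luks [18] that isomorphism of bounded-degree graphs can be decided in polynomial time. To our knowledge, it is new. It does not follow by applying [18] to the pattern of the core, because the symmetries of a sparse core need not permute its indices and may form continuous families.

We proceed in three steps. First, we find the slice combinations of low rank in an arbitrary basis. Second, we show that they define a bounded-degree graph of small subspaces that every symmetry respects. Third, we extend Luks's recursion to groups that also act linearly on these subspaces.

Section 2 states the main result, and section 3 gives the algorithm. Section 4 contains an example and a hardness result, and section 5 a discussion. Two proofs are deferred to the appendices.

## 2. Uniqueness and computation of sparse PARALIND decompositions

### 2.1. Alternative decompositions

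We identify the core with the trilinear form $G(\mathbf x,\mathbf y,\mathbf z)=\sum g_{ijk}x_iy_jz_k$. A combination of its mode-1 slices is written as

$$
\mathbf M(\mathbf d)=\boldsymbol\Phi\,\mathrm{diag}(\boldsymbol\Psi^T\mathbf d)\,\boldsymbol\Omega^T,
\qquad\text{so that}\qquad
G(\mathbf d,\mathbf y,\mathbf z)=\mathbf y^T\mathbf M(\mathbf d)\mathbf z .
$$

The same notation is used in the other modes. The core is *concise* if $\mathbf d\mapsto\mathbf M(\mathbf d)$ is injective in each mode. Two cores are *equivalent* if $G'(\mathbf x,\mathbf y,\mathbf z)=G(\mathbf{Sx},\mathbf{Ty},\mathbf{Uz})$ for nonsingular $\mathbf S,\mathbf T,\mathbf U$ over $\mathbb F$. The triples with $G'=G$ form the *symmetry group* $\Gamma$.

For a concise core, it follows from [21, Proposition 2.4] that the alternatives to $(\mathbf A,\mathbf B,\mathbf C)$ are exactly

$$
(\mathbf A\mathbf S^T,\ \mathbf B\mathbf T^T,\ \mathbf C\mathbf U^T),\qquad(\mathbf S,\mathbf T,\mathbf U)\in\Gamma. \tag{2.1}
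$$

Thus $\mathbf A$ is *unique* up to permutation and scaling if and only if every such $\mathbf S$ is monomial, that is, a scaled permutation matrix. It is *partially unique* for a partition of its columns if and only if every $\mathbf S^T$ permutes the corresponding coordinate subspaces.

The group $\Gamma$ is a Lie group with finitely many connected components. A *description* of such a group $H$ consists of a basis of its real Lie algebra and a finite list of elements that generates $H$ together with the identity component $H^\circ$.

### 2.2. Main result

Let $w(\mathbf d)$ be the number of nonzero entries of $\mathbf d$. In each mode, let $N=\max_j\operatorname{rank}\mathbf M(\mathbf e_j)$.

**Definition 2.1.** A core is *$(D,\kappa)$-sparse* if it is concise, every slice in every mode has at most $D$ nonzero entries, and in every mode

$$
\operatorname{rank}\mathbf M(\mathbf d)\le N\quad\text{implies}\quad w(\mathbf d)\le\kappa
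\qquad\text{for all complex }\mathbf d. \tag{2.2}
$$

For $\kappa=1$, (2.2) is the complex form of the sufficient condition of [20]; see [21, Theorem 2.2]. For larger $\kappa$, the decomposition may or may not be unique.

We count the following as *operations*: exact real arithmetic, comparisons, random bits, the roots of a univariate polynomial given by its full list of coefficients, and principal $k$th roots of complex numbers, where $k$ has polynomially many binary digits. Rounding is not an operation.

**Theorem 2.2.** *Fix $D$ and $\kappa$. There is a randomized algorithm that, given constraint matrices over $\mathbb F$ with a $(D,\kappa)$-sparse core, does the following.*

(i) *It computes a description of $\Gamma$.*

(ii) *For each component matrix, it decides uniqueness over $\mathbb F$ and finds the finest partition for which partial uniqueness holds.*

(iii) *Given an array that has an exact decomposition (1.1) over $\mathbb F$ with component matrices of full column rank, it computes such a decomposition.*

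*The number of operations is polynomial in the size of the input, and the probability of failure is at most $2^{-n}$.*

*Proof.* See section 3. □

**Corollary 2.3.** *Fix $D$. The conclusions of Theorem 2.2 hold for all CONFAC decompositions in which each vector occurs in at most $D$ terms and no two terms share two vectors.*

For the proof, and for later use, consider a core with at most $D$ nonzero entries per slice. Let $\mathcal E$ be the set of positions at which $\mathbf M(\mathbf d)$ is not identically zero. Each row and each column contains at most $D$ of them.

Say that positions $(j,k)$ and $(j',k')$ of $\mathcal E$ *conflict* if $(j,k')$ or $(j',k)$ lies in $\mathcal E$. A position conflicts with at most $2D^2$ positions, itself included. Greedy selection therefore gives the following.

> (2.3) Any set of more than $2\rho D^2$ positions of $\mathcal E$ contains $\rho+1$ pairwise nonconflicting positions. The minor on their rows and columns is, up to sign, the product of their entries.

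*Proof of Corollary 2.3.* Each position of $\mathcal E$ comes from a single term. Hence $\mathbf M(\mathbf d)$ has at least $w(\mathbf d)$ nonzero entries, and the core is concise. Since $N\le D$, (2.3) gives (2.2) with $\kappa=2D^3$. □

## 3. How to compute the alternatives

From now on, "bounded" means bounded in terms of $D$ and $\kappa$. There will be polynomially many randomized steps, each of which can be given an error probability below $2^{-n^2}$ or any other inverse exponential. In a given mode, let

$$
Z_\rho=\{\mathbf d\text{ complex}:\operatorname{rank}\mathbf M(\mathbf d)\le\rho\},
\qquad V_\rho=\operatorname{span}Z_\rho .
$$

For a concise core, $V_0=0$ and $V_N$ is the whole space.

The first lemma does not require the sparse basis to be known. Like [7], [15], and [21, section 3], it linearizes a system of minors. The new point is that a bounded degree always suffices.

**Lemma 3.1.** *Let $\rho\le D$. Suppose that the given array is equivalent to a concise core with at most $D$ nonzero entries per slice. Then the linear spans of the irreducible components of $Z_\rho$ can be computed with polynomially many operations.*

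*Proof.* See Appendix A. □

For $\rho=1,\dots,N$, take each irreducible component $Y$ of $Z_\rho$ that is not contained in $V_{\rho-1}$. Its *block* is $\operatorname{span}Y$ if $\mathbb F=\mathbb C$. If $\mathbb F=\mathbb R$, its block is the space of real vectors in $\operatorname{span}Y+\operatorname{span}\overline Y$.

Let $E_c$, $c\in\mathcal C$, be the distinct blocks of the three modes. Join two blocks by an edge if they belong to a triple $(a,b,c)$ such that $G$ is nonzero on $E_a\times E_b\times E_c$. We color each vertex of this *block graph* by its mode and dimension.

**Lemma 3.2.** *For a $(D,\kappa)$-sparse core, the blocks of each mode span that mode and have dimension at most $\kappa$. The block graph has $O(n)$ vertices and bounded degree. Every equivalence over $\mathbb F$ maps blocks onto blocks.*

*Proof.* The last statement holds because the definition uses only ranks. By induction on $\rho$, the components selected up to level $\rho$ span $V_\rho$. Hence the blocks span their mode.

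Call two indices of one mode *linked* if their slices have nonzero entries in a common row or column. An index is linked to at most $2D^2$ others.

Let $\mathbf d\in Z_\rho\setminus V_{\rho-1}$ with $\rho\le N$. By (2.2), its support has at most $\kappa$ elements. Suppose that the support splits into two nonempty parts with no link between them, and write $\mathbf d=\mathbf d'+\mathbf d''$ accordingly. The ranks of $\mathbf M(\mathbf d')$ and $\mathbf M(\mathbf d'')$ are positive and add up to that of $\mathbf M(\mathbf d)$. Both are then below $\rho$, so $\mathbf d\in V_{\rho-1}$, a contradiction. Thus the support is connected by links.

It follows that each selected component $Y$ lies in a coordinate subspace $\mathbb C^\sigma$, where $\sigma$ is connected and $|\sigma|\le\kappa$. Moreover, $Y$ is a component of $Z_\rho\cap\mathbb C^\sigma$. By Bézout's inequality, this intersection has at most $(\rho+1)^\kappa$ components. Each index belongs to boundedly many such sets $\sigma$, and therefore to the supports of boundedly many blocks.

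Finally, the supports of adjacent blocks contain indices of a common nonzero core entry. This bounds the degree. □

The blocks may overlap, so we form their external direct sum $E=\bigoplus_cE_c$. Let $p_m:E\to\mathbb F^{R_m}$ add up the components that belong to mode $m$, and put

$$
f(\mathbf x,\mathbf y,\mathbf z)=G(p_1\mathbf x,p_2\mathbf y,p_3\mathbf z).
$$

Each $p_m$ is onto and $G$ is concise. Hence $\ker p_m$ consists exactly of the vectors that annihilate $f$ in its $m$th argument.

Let $f'$ be obtained in the same way from an equivalent core $G'$. A linear isomorphism that maps summands onto summands, preserves modes, and carries $f$ to $f'$ must respect these kernels. It therefore induces an equivalence of $G$ and $G'$. Conversely, by Lemma 3.2 every equivalence arises in this way. It remains to compute such isomorphisms.

**Proposition 3.3.** *Fix $\kappa$ and $\Delta$. Let $E=\bigoplus_{c\in\mathcal C}E_c$ with $\dim E_c\le\kappa$. Let $P$ be a permutation group on $\mathcal C$, given by generators, that preserves dimensions and whose composition factors all embed in the symmetric group on $\Delta$ letters. Let $H_P$ be the group of invertible linear maps that permute the summands according to an element of $P$.*

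*For trilinear forms $f,f'$ on $E$, the set $\{h\in H_P:h\cdot f=f'\}$ can be computed with polynomially many operations. The output is either "empty" or a coset $h_0H$ with a description of $H$.*

*Proof.* See Appendix B. □

*Proof of Theorem 2.2.* Let $G'$ be equivalent to $G$. Compute the blocks of both by Lemma 3.1.

Choose a root $c$ in a connected component of the block graph of $G$, and a vertex $c'$ in that of $G'$. Consider the color-preserving isomorphisms between their components that send $c$ to $c'$. By Luks [18], this set can be computed in polynomial time. It is empty or a coset $\pi P$, with $P$ as in Proposition 3.3 and $\Delta$ the maximum degree.

Lift $\pi$ to a linear map by choosing bases of the blocks. Proposition 3.3 then gives all linear isomorphisms between the two components that carry $f$ to $f'$ and $c$ to $c'$. Repeat this for all $c'$ and all components.

The form $f$ is the direct sum of its restrictions to the components. Matching isomorphic components thus gives an equivalence of $G$ and $G'$. For $G'=G$, the symmetries of single components and the exchanges of isomorphic components generate $\Gamma$. This proves (i).

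For (ii), start from the partition of $\{1,\dots,R_1\}$ into singletons. Merge $i$ and $j$ whenever the mode-1 matrix of a Lie algebra basis element has a nonzero $(i,j)$ entry. Then, for each listed generator $\mathbf S$ and each part, merge all indices in the supports of the columns of $\mathbf S^T$ belonging to that part. Repeat until nothing changes.

Every merge is necessary for partial uniqueness. At the end, $\Gamma^\circ$ preserves each coordinate subspace of the partition. Each generator maps each of these subspaces into one of them and, being invertible, permutes them. So the partition is the finest one, and $\mathbf A$ is unique exactly when all parts are singletons. The other modes are treated in the same way.

For (iii), compute bases $\mathbf A_0,\mathbf B_0,\mathbf C_0$ of the three mode spaces of the data. The core $G'$ of the data in these bases is equivalent to $G$. Compute $\mathbf S,\mathbf T,\mathbf U$ with $G'(\mathbf x,\mathbf y,\mathbf z)=G(\mathbf{Sx},\mathbf{Ty},\mathbf{Uz})$, and return $(\mathbf A_0\mathbf S^T,\mathbf B_0\mathbf T^T,\mathbf C_0\mathbf U^T)$. □

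## 4. An example and a hardness result

*Example 1.* Let

$$
\mathbf X_1=\begin{bmatrix}d_1&d_3\\d_4&d_2\end{bmatrix},\qquad
\mathbf X_2=\begin{bmatrix}d_1&d_2\\d_4&d_3\end{bmatrix},\qquad
\mathbf X_3=\begin{bmatrix}d_1&d_2\\d_3&d_4\end{bmatrix},
$$

and define two $4\times8\times8$ cores by

$$
\mathbf M(\mathbf d)=\mathrm{diag}(\mathbf X_1,\mathbf X_1,\mathbf X_2,\mathbf X_3),\qquad
\mathbf M'(\mathbf d)=\mathrm{diag}(\mathbf X_1,\mathbf X_1,\mathbf X_2,\mathbf X_3^T).
$$

Both are CONFAC cores with 16 terms that satisfy Corollary 2.3 with $D=4$. The matrices $\mathbf M(\mathbf d)$ and $\mathbf M'(\mathbf d)$ have the same rank for every $\mathbf d$.

The least positive rank is 4. It occurs where the three determinants vanish, which is on eight lines: the four coordinate axes and the four lines spanned by sign vectors whose entries have product 1. Every symmetry permutes these lines. Hence $\Gamma^\circ$ acts on mode 1 by scalars for both cores.

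For the first core, $\mathbf A$ is unique. Indeed, symmetries preserve the rank of $[\mathbf M(\mathbf d)\ \ \mathbf M(\mathbf d')]$. For vectors on two distinct lines among the eight, this rank is 8 minus the number of diagonal blocks in which the two column spaces agree. If $\mathbf d$ is a coordinate vector, they agree in at most two blocks. If $\mathbf d$ is a sign vector, they agree in three blocks for $\mathbf d'=(d_1,-d_2,-d_3,d_4)^T$. So every symmetry permutes the coordinate axes.

For the second core, $\mathbf A$ is not unique. Let $\mathbf u=(1,1,1,-1)^T$ and $\mathbf Q=\mathbf I-\frac12\mathbf u\mathbf u^T$. This reflection preserves each $\det\mathbf X_i$. A linear map on $2\times2$ matrices that preserves the determinant, and itself has determinant $-1$, is of the form $\mathbf X\mapsto\mathbf T\mathbf X^T\mathbf U$. Thus $\mathbf M'(\mathbf{Qd})$ is obtained from $\mathbf M'(\mathbf d)^T$ by constant row and column transformations.

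By inspection, the same holds for $\mathbf M'(\boldsymbol\Pi\mathbf d)$, where $\boldsymbol\Pi$ exchanges $d_1$ and $d_2$. Therefore the nonmonomial matrix $\boldsymbol\Pi\mathbf Q$ belongs to a symmetry.

Neither the mode-1 ranks nor the infinitesimal changes of $\mathbf A$ distinguish these two cases. Next, we show that (2.2) cannot simply be omitted from Theorem 2.2.

**Proposition 4.1.** *Graph isomorphism reduces in polynomial time to deciding nonuniqueness of $\mathbf A$, for constraint matrices with entries in $\{0,\pm1\}$ and a concise core with at most four nonzero entries per slice.*

*Proof.* We may assume that the two graphs are connected and that each has exactly one vertex of degree one. To arrange this, start from graphs without isolated vertices, add a vertex adjacent to all others, and attach a new leaf to it.

Let their disjoint union have $\nu\ge3$ vertices. Form a matrix $\mathbf Q$ with $\nu$ copies of the column $\mathbf e_v$ for each vertex $v$, and one column $\mathbf e_u+\mathbf e_v$ for each edge $uv$. Let $r_1,r_2$ index the two edges at the leaves.

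The null space of $\mathbf Q$ has a basis consisting of the differences of consecutive copies and, for each edge, the edge minus one copy of each endpoint. Use each copy for at most one edge. Take this basis as the rows of $\boldsymbol\Phi_0$, which then has at most three nonzero entries in each row and column.

The null space of $\boldsymbol\Phi_0$ is the row space of $\mathbf Q$, whose nonzero vectors have weight at least 3. So any two columns of $\boldsymbol\Phi_0$ are independent. Also, every column occurs in a linear dependency.

Add a term $r_0$, and put $\boldsymbol\Phi=\mathrm{diag}(\boldsymbol\Phi_0,1)$ and $\boldsymbol\Omega=\mathbf I$. Take

$$
\boldsymbol\psi_{r_1}=\mathbf e_1,\qquad\boldsymbol\psi_{r_0}=\mathbf e_2,\qquad\boldsymbol\psi_{r_2}=\mathbf e_2-\mathbf e_1,
$$

and let the other $\boldsymbol\psi_r$ be distinct further coordinate vectors. The core is concise and has at most four nonzero entries per slice.

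Any combination of two or more matrices $\boldsymbol\psi_r\boldsymbol\phi_r^T$ with nonzero coefficients has rank at least 2. If $r_0,r_1,r_2$ do not all occur, this holds because the $\boldsymbol\psi_r$ involved are independent. Otherwise the terms other than $r_0$ already have rank at least 2, and $\boldsymbol\phi_{r_0}$ is supported on a separate coordinate.

Hence every symmetry permutes the terms. It fixes $r_0$, since $\boldsymbol\phi_{r_0}$ is the only column of $\boldsymbol\Phi$ that occurs in no dependency. The remaining permutation belongs to a monomial matrix preserving the row space of $\boldsymbol\Phi_0$. By duality, it is induced by a linear map that permutes the columns of $\mathbf Q$ up to scaling. Multiplicities distinguish vertices from edges, so it induces a graph automorphism. Conversely, every graph automorphism extends to a symmetry.

If $r_1$ and $r_2$ are fixed, then $\mathbf S^T$ is scalar on $\operatorname{span}(\mathbf e_1,\mathbf e_2)$ and is monomial. If they are exchanged, it maps $\mathbf e_1$ to a multiple of $\mathbf e_2-\mathbf e_1$. An exchange is possible exactly when the two graphs are isomorphic. □

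## 5. Discussion

The rank conditions of [20] and [21] imply uniqueness when the relevant slice combinations of low rank consist of single slices. For sparse cores, we have shown that much less suffices for a complete analysis. If these combinations involve boundedly many slices, then all alternative decompositions can be described, and the decomposition can be computed from exact data.

The result has three limitations. The degree of the polynomial bound grows rapidly with $D$ and $\kappa$, so the algorithm is not practical as it stands. The operations are exact, and we prove no bound on bit complexity or on sensitivity to noise. Finally, families in which one vector is shared by an unbounded number of terms are not covered.

## Appendix A: Proof of Lemma 3.1

Put $s=2\rho D^2$ and $t=s(\rho+1)+1$.

**Claim.** For any linear subspace $V$, we have $Z_\rho\cap V=\{0\}$ if and only if the minors of order $\rho+1$ of $\mathbf M(\mathbf d)$ and the linear equations of $V$ generate all forms of degree $t$.

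The "if" part is clear. Both conditions are invariant under equivalence, so for the converse we may work in the sparse basis.

Let $\mathcal R=\mathbb C[z_e:e\in\mathcal E]$. Let $\mathfrak a$ be generated by the minors of order $\rho+1$ of the matrix $(z_e)$, which is zero outside $\mathcal E$, and by the linear equations of $\mathbf M(V)$. Since $\mathbf M$ is injective, it suffices to show that $\mathcal R/\mathfrak a$ vanishes in degree $t$.

By (2.3), $\mathfrak a$ contains the ideal $\mathfrak j$ generated by the monomials in more than $s$ distinct variables. Filter $\mathcal R/\mathfrak j$ by the size of the support of a monomial. The successive quotients are direct sums of the modules

$$
\Big(\prod_{e\in\sigma}z_e\Big)\,\mathbb C[z_e:e\in\sigma],\qquad|\sigma|\le s,
$$

on which the variables outside $\sigma$ act as zero.

The image of $\mathfrak a$ in $\mathbb C[z_e:e\in\sigma]$ is generated in degree at most $\rho+1$ and has no nonzero common zero. By Macaulay's bound, it contains all forms of degree greater than $|\sigma|\rho$. Hence each of these modules vanishes modulo $\mathfrak a$ in degree $t$. Tensoring with $\mathcal R/\mathfrak a$ is right exact, so $\mathcal R/\mathfrak a$ vanishes in degree $t$ as well. This proves the claim.

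The claim tests whether $Z_\rho\cap V=\{0\}$ by the rank of a matrix of polynomial size. We now use it to find the components.

By (2.3), $Z_\rho$ lies in a union of polynomially many subspaces of dimension at most $s$. A random linear map $\mathbf L$ to $\mathbb C^{2s}$ is injective on the sum of any two of them. It therefore maps $Z_\rho$ bijectively onto a closed cone, and components correspond to components.

For $\boldsymbol\eta\ne0$, we have $\boldsymbol\eta\in\mathbf L(Z_\rho\cap V)$ if and only if $Z_\rho\cap V$ has a nonzero solution of

$$
\eta_i(\mathbf{Ld})_j-\eta_j(\mathbf{Ld})_i=0\qquad\text{for all }i,j .
$$

By the claim, this is a rank deficiency of a matrix of polynomial size whose entries are affine in $\boldsymbol\eta$. The determinants of $2s+1$ random square compressions of this matrix have the same zero set, and they can be computed by interpolation.

Thus we have equations of polynomial degree for $\mathbf L(Z_\rho\cap V)$ in a bounded number of variables. Applying the same construction to $\mathbf d\mapsto(\mathbf{Ld},d_i)$ recovers each coordinate $d_i$ from $\mathbf{Ld}$.

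In a bounded number of variables, irreducible components, containment tests, and sample points require polynomially many operations [4], [9]. Compute the components of $\mathbf L(Z_\rho)$. For each one, start with $V=0$. While the component has a point outside $\mathbf L(Z_\rho\cap V)$, lift that point and add it to $V$. After at most $n$ rounds, $V$ is the required span. □

## Appendix B: Proof of Proposition 3.3

We regard all spaces and groups as real. If $\mathbb F=\mathbb C$, complex linearity is one of the defining conditions. Here "bounded" refers to $\kappa$ and $\Delta$.

A *bounded problem* is one expressed by a first-order formula over $\mathbb R$ of bounded size, with real parameters. It can be decided with boundedly many operations, and one can also find a point in each connected component of its solution set [4]. We use standard polynomial algorithms for Levi decompositions and Cartan subalgebras [10].

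### B.1. Descriptions of groups

Every group $H$ below has the following property. Its subgroup that fixes every summand has finite index in the real points of an algebraic group, defined over $\mathbb R$ by equations of bounded degree in the entries of $h$ and $h^{-1}$. This will be evident from the construction. It has three consequences.

First, $\log|H/H^\circ|$ is polynomially bounded, by the Milnor–Thom bound [4].

Second, generating lists can be shortened to polynomial length, and normal closures in $H/H^\circ$ can be computed. This is done by the random subproduct method of Babai et al. [3], which needs only products, inverses, and a bound on the length of subgroup chains. We shorten the lists after every step.

Third, we can compute a spanning set of a maximal toral subalgebra $\mathfrak t$ of the Lie algebra $\mathfrak h$, such that each member has all its eigenvalues in $\mathbb Z$ or all in $i\mathbb Z$, with polynomially many digits.

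To see the last point, obtain $\mathfrak t$ as the semisimple part of a Cartan subalgebra, and diagonalize it. The diagonal elements of the complex algebraic group form a subgroup defined by Laurent polynomials of bounded degree. By linear independence of characters, this subgroup is defined by equalities between monomials of bounded degree. So $\mathfrak t_{\mathbb C}$ is defined by linear equations with bounded integer coefficients.

Its reduced echelon basis is therefore rational with polynomially many digits, and can be recognized by binary search and continued fractions. Clear denominators. For each resulting basis element $y$, take $y+\bar y$ and $i(y-\bar y)$.

We will use two procedures.

**Finite orbits.** Suppose that $H$ acts on an orbit of polynomial size, on which $H^\circ$ acts trivially and equality can be tested. Enumeration and Schreier's lemma give coset representatives and a description of a stabilizer.

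In particular, we can split a problem over the cosets of a subgroup of polynomial index with a membership test. The nonempty answers are cosets $h_jH'$ of one group $H'$. Their union is $h_1\langle H',h_1^{-1}h_j\rangle$, so they can be merged.

**Characters.** Let $\chi:H\to\mathbb C^\times$ be a homomorphism given by a polynomial of bounded degree in the entries of $h$ and $h^{-1}$. We solve $\chi(h)=z$. By treating $|\chi|^2$ first, we may assume that the values of $\chi$ are all positive or all of modulus one.

Suppose that $d\chi=0$ on $\mathfrak h$. Then $\chi(H)$ is cyclic of order $q\le|H/H^\circ|$. Binary search and continued fractions give the arguments of the values $\chi(h_j)$ of the generators, as rational multiples of $2\pi$. They also decide whether $z\in\chi(H)$.

Euclid's algorithm gives $a\in H$ such that $\chi(a)$ generates $\chi(H)$, and exponents $k_j$ with $\chi(h_j)=\chi(a)^{k_j}$. If there is a solution, a power of $a$ is one. The kernel is the normal closure of $H^\circ$, $a^q$, and the elements $h_ja^{-k_j}$.

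Suppose that $d\chi\ne0$. Then $d\chi(x)\ne0$ for a member $x$ of the spanning set of $\mathfrak t$. Put $\gamma(\theta)=\exp(\theta x)$. We have $\chi(\gamma(\theta))=e^{k\theta}$ in the positive case, and $\chi(\gamma(\theta))=e^{ik\theta}$ in the other, for a nonzero integer $k$ with polynomially many digits.

A $|k|$th root and integer powers thus give an element of $\gamma$ with any prescribed admissible value of $\chi$. Use this to find a solution, and to move every generator into the kernel. In the second case, add $\gamma(2\pi/k)$ to the list. Since $\gamma$ maps onto $H^\circ/(\ker\chi)^\circ$, the new list and $\ker d\chi$ describe the kernel.

### B.2. One triple of summands

Suppose that $H$ fixes three given summands. Let $\varphi:H\to\mathrm{GL}_m(\mathbb R)$ be its action on the trilinear forms on these summands, so that $m\le2\kappa^3$. We show how to solve

$$
\varphi(h)v=v',\qquad h\in H. \tag{B.1}
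$$

Let $B$ be the complex Zariski closure of $\varphi(H)$. Its degree need not be bounded. We use the following theorem of Hrushovski [14]; see also Feng [8].

> For each $m$ there is a $d_0$ such that every algebraic subgroup $B$ of $\mathrm{GL}_m(\mathbb C)$ lies in an algebraic group that is defined by polynomials of degree at most $d_0$ and whose unipotent elements all belong to $B$.

Let $I$ be the space of polynomials of degree at most $d_0$ that vanish on $B$. It is the largest space of such polynomials that vanishes at the identity and is invariant under right translation by $B$. So it can be computed by linear algebra from the description of $H$.

The zero set $\widehat B$ of $I$ is the stabilizer of $I$ under right translation. It is therefore a group, and it is defined over $\mathbb R$. By the theorem, all its unipotent elements belong to $B$. Let $U$ be the subgroup they generate. Then $\widehat B^\circ/U$ is a torus.

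Let $\mathfrak s$ be a semisimple Levi subalgebra of $\mathfrak h$, and let $\mathfrak n$ be the Lie algebra of the unipotent radical. Let $H_1$ be the connected normal subgroup with Lie algebra $\mathfrak s+\mathfrak n$. Then $U_0=\varphi(H_1)$ is the identity component of $U(\mathbb R)$.

We first parametrize $H_1$ modulo $(\ker\varphi)^\circ$. Let $\mathfrak s_0$ be the ideal of $\mathfrak s$ complementary to $\mathfrak s\cap\ker d\varphi$, and let $S_0$ be its connected group. Let $\mathfrak n_0$ be a linear complement of $\mathfrak n\cap\ker d\varphi$ in $\mathfrak n$. Both have dimension at most $m^2$. Every element of $H_1$ has the form

$$
\exp(y)\,g\,g',\qquad y\in\mathfrak n_0,\quad g\in S_0,\quad g'\in(\ker\varphi)^\circ. \tag{B.2}
$$

A real matrix algebra of bounded size has finitely many conjugacy classes of semisimple subalgebras. Hence, on any bounded number of summands, membership in the image of $S_0$ is a bounded problem.

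The center of $S_0$ has bounded order, so $S_0$ acts faithfully on boundedly many summands. We can find these as follows. Start with the three given summands, on which the kernel is finite and central. Add any further summand on which the action is not determined by those already chosen. Each addition reduces the kernel.

An element of $S_0$ can then be represented on the chosen summands and extended to the others one at a time. Consequently, solving $\varphi(\exp(y)g)v=v'$ is a bounded problem.

We now solve (B.1) in four steps. After passing to a coset $h_0H'$, we replace $H$ by $H'$ and $v'$ by $\varphi(h_0)^{-1}v'$.

*Step 1.* The subgroup $\varphi^{-1}(\widehat B^\circ)$ has bounded index, and membership in it is a bounded problem. By splitting into its cosets, we may assume that $\varphi(H)\subseteq\widehat B^\circ$.

*Step 2.* Find $b\in\widehat B^\circ$ with $bv=v'$, or report that there is no solution. Let $Q$ be the stabilizer of $v$ in $\widehat B^\circ$. The quotient $\widehat B^\circ/QU$ is a torus, so $QU$ is the common kernel of at most $m$ characters $\chi_j$.

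These characters can be taken of bounded degree. Indeed, $\widehat B^\circ$, $Q$, and $U$ vary in constructible families, since $U$ consists of products of at most $2m^2$ unipotent elements. The parameters for which characters of degree at most $e$ suffice form a constructible set. These sets increase with $e$ and cover the parameter space. As $\mathbb C$ is uncountable, one of them is the whole space. Finding the $\chi_j$ is therefore a bounded problem.

Every solution of (B.1) satisfies $\chi_j(\varphi(h))=\chi_j(b)$. Solve these equations by the character procedure. The new group still contains $H_1$ and satisfies $\varphi(H)\subseteq QU$. Hence $\varphi(H)v\subseteq Uv\cap\mathbb R^m$.

*Step 3.* The set $Uv\cap\mathbb R^m$ has boundedly many connected components. The $U_0$-orbits are open in it, so each component is one orbit. The translates of $U_0v$ by $H$ are among these components, and equality of $U_0$-orbits is a bounded problem by (B.2). The finite orbit procedure either shows that there is no solution or reduces to the case $\varphi(H)v=U_0v\ni v'$.

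*Step 4.* Now (B.2) gives a solution of (B.1). It also lets us multiply each generator of $H$ by an element of $H_1$ so that it fixes $v$. Add to these corrected generators one element $\exp(y)g$ from each connected component of

$$
\{(y,g):\varphi(\exp(y)g)v=v\}.
$$

Let $H_v$ be the stabilizer of $v$. Its Lie algebra is $\{x\in\mathfrak h:d\varphi(x)v=0\}$. Since $H=H_1H_v$, we have $H^\circ=H_1H_v^\circ$. So $H_v$ is generated by $H_v^\circ$, the corrected generators, and $H_1\cap H_v$. By (B.2), the added elements represent all elements of $H_1\cap H_v$ modulo $H_v^\circ$. This gives a description of $H_v$.

All four steps use polynomially many operations.

### B.3. The recursion

The remaining argument follows Luks [18], with B.2 in place of a comparison of colors. Let $\mathcal T\subseteq\mathcal C^3$ be invariant under $H$. We compute the elements $h\in H$ for which $h\cdot f$ and $f'$ agree on all triples of summands in $\mathcal T$. This set is empty or a coset. Initially $H=H_P$, whose description is immediate, and $\mathcal T=\mathcal C^3$.

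If $|\mathcal T|=1$, use B.2.

If $H$ is intransitive on $\mathcal T$, treat its orbits in succession. After obtaining a coset $h_0H'$, continue with $H'$ and $h_0^{-1}\cdot f'$.

If $H$ is transitive, find an invariant partition of $\mathcal T$ into $k\ge2$ parts on which $H$ acts primitively. The assumption on $P$ is inherited by subgroups and quotients. By the theorem of Babai, Cameron, and Pálfy [2], the induced primitive group has order at most $k^\beta$, where $\beta$ depends only on $\Delta$. Split $H$ into the cosets of the kernel of this action. For each coset, treat the $k$ parts in succession. Then merge the answers.

The transitive case makes at most $k^{\beta+1}$ recursive calls on sets of size $|\mathcal T|/k$. By induction, there are at most $|\mathcal T|^{\beta+1}$ calls to B.2.

Each group in the recursion is defined by a restriction on its permutation of the summands and by the preservation of $f$ on certain triples. During a call to B.2, we add only conditions of bounded degree or of finite index. Thus the property assumed in B.1 holds throughout, with a uniform degree bound, and the total number of operations is polynomial. □
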